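# Decentralized Adaptive Control of Linear Time Invariant Systems: Betting on the Best without a Communication Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stations act on one unknown, possibly unstable, linear system. Each sees only its own inputs and outputs, none is told the cost incurred, and there is no communication channel. We construct one decentralized law whose long-term average cost almost surely equals the best that the stations could achieve with full knowledge of the system, nonlinear signalling strategies included.

The system must be stabilizable and detectable, and every station must be able to influence every other, possibly through intermediaries. The cost is continuous and grows like a $p$-th power. The noises are i.i.d., with densities (positive for the state noise) and a moment of order above $p$. The order of the system and the noise distributions are unknown. The stations know the cost function and share a clock, and one of them randomizes. For every influence graph that is not strongly connected, the result fails for some quadratic cost. No rate of convergence is claimed.

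**Key words:** decentralized adaptive control; nonclassical information; falsification; long-term average cost.

## 1. Introduction: the ideal objective when no one sees all the data

An adaptive law meets the *ideal objective* if, in the long run, ignorance of the system costs it nothing. Bittanti and Campi (2006) proposed to reach this objective by the "Bet On the Best" (BOB) principle: act on the most favorable hypothesis that the data have not refuted. They formulated the principle for partially observed linear systems with a general cost, and carried it out for the scalar, fully observed LQG problem.

For a single controller and a quadratic cost, much is now known. See Campi and Kumar (1998), Abbasi-Yadkori and Szepesvári (2011), Simchowitz and Foster (2020), and Liu and Zhao (2026). For other criteria, Ryabko and Hutter (2008) treat countable classes of environments, and Li et al. (2023) compete with a finite pool of controllers. In all these works, one decision maker collects the data.

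Decentralization changes the problem at two levels. First, the target has no usable description. Even for linear Gaussian systems with quadratic cost, nonlinear strategies can beat all linear ones, because inputs also serve as messages (Witsenhausen (1968), Park and Sahai (2012)). There is no design formula into which to substitute an estimate. Second, learning must itself be decentralized. The stations have to try strategies together and evaluate a cost that none of them observes, while the plant may be diverging.

The closest results known to us avoid at least one of these difficulties.

- Ye et al. (2024) learn decentralized LQ regulators under partially nested information, where linear laws are optimal.
- Yongacoglu et al. (2022) learn team-optimal policies in finite models whose state is seen by everybody.
- Marden et al. (2014) obtain efficient play from local payoffs, in the sense of stochastic stability, in finite repeated games. Their interdependence condition is the analogue of our connectivity condition.

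On the negative side, Asghari et al. (2020) show that two dynamically decoupled agents that cannot communicate may be forced to incur linear regret.

**Objective of this paper**

We show that, under the assumptions of Section 2, a team can meet the ideal objective whenever its influence graph is strongly connected. No other graph permits this for all costs. The proof also shows that an almost surely optimal decentralized law exists for each such system. BOB suits the task because the stations never need to agree on a model. They need only agree that the current bet has been lost.

Several ingredients have earlier sources. Searching through controllers with increasing thresholds goes back to Mårtensson (1985) and Fu and Barmish (1986), and falsifying controllers to Safonov and Tsao (1997). Signalling through a known plant is due to Kobayashi et al. (1978). Our messages resemble the beeps of Cornejo and Kuhn (2010) and the deliberate collisions of Boursier and Perchet (2019).

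**Structure of the paper**

Section 2 defines the problem and its optimal cost. Section 3 explains the role of connectivity and states BOB for a team. Section 4 constructs the law and proves the main result, Theorem 3. The appendices show that a fixed countable family of robust controllers approaches the optimal cost.

## 2. The decentralized adaptive control setting

Stations $i=1,\dots,M$ control the system

$$x_{t+1}=Ax_t+\sum_{i=1}^M B_iu^i_t+w_t,\qquad y^i_t=C_ix_t+v^i_t,\qquad t\ge0, \tag{1}$$

where $x_t\in\mathbb R^n$ and $x_0$ is deterministic. Symbols without a station index denote stacked quantities, and $u_t\in\mathbb R^m$. Put $z^i_t=(u^i_t,y^i_t)$, $z_t=(u_t,y_t)$ and $\omega_t=(v_t,w_t)$. Throughout, $|\cdot|$ is the maximum norm, and $\beta$ is a constant whose value may change from line to line.

The cost $c\ge0$ is continuous and satisfies, for some $p,b>0$,

$$b^{-1}|z|^p-b\le c(z)\le b(1+|z|^p). \tag{2}$$

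It need not be convex or a sum of local terms. Write $S_N=\sum_{t<N}c(z_t)$.

The *influence graph* has an arc $l\to i$, for $l\ne i$, when $C_i(sI-A)^{-1}B_l\not\equiv0$. We assume:

**(A1)** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**(A2)** $(v_t)$ and $(w_t)$ are independent i.i.d. sequences. The vector $v_t$ has a density, $w_t$ has an almost everywhere positive density, and $E|\omega_t|^{p'}<\infty$ for some $p'>p$.

**(A3)** The influence graph is strongly connected.

Removing the unobservable part of the state preserves these assumptions and leaves $z_t$ unchanged. We therefore take $(C,A)$ observable. We also extend the noise to negative times.

A *decentralized law* makes $u^i_t$ a measurable function of $y^i_0,\dots,y^i_t$ and of a random seed independent of the noise. The laws with which we compete may share their seed and may be designed for the true system. Our adaptive law will depend only on $M$, the input and output dimensions, $c$ and $p$. Its only randomness will be private to station 1.

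Let $V(L,R)$ be the infimum of $E[\min(S_L,R)]$ over all initial states and all deterministic decentralized laws, and set

$$J^*=\sup_{L\ge1,\;R>0}\frac{V(L,R)}{L}.$$

Under (A1)–(A3) this number is finite (Appendix A, Step 1).

**Theorem 1.** *For $q<J^*$, the probability $P(S_N<qN)$ tends to zero exponentially, uniformly over initial states and decentralized laws. In particular, every decentralized law satisfies $\liminf S_N/N\ge J^*$ a.s.*

*Proof.* Choose $L,R$ with $V(L,R)>qL$, and cut time into blocks of length $L$. Condition on the seed and on all the noise preceding a block. This fixes the state at the start of the block and all earlier observations, so that within the block the stations use a deterministic decentralized law. The block cost, truncated at $R$, thus has conditional mean at least $V(L,R)$. Azuma's inequality and the Borel–Cantelli lemma give the claims. ∎

A law meets the *ideal objective* if $S_N/N\to J^*$ a.s.

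## 3. The BOB principle for a team

An example shows what happens when (A3) fails.

**Example 1.** Take any graph that is not strongly connected. It has a nonempty proper set $U$ of vertices that no arc enters. Choose $i\in U$ and $j\notin U$.

Let the stations have scalar inputs and outputs, with $A=0$, $C=I$, $x_0=0$ and $B=\varepsilon B_0$. Here $B_0$ is invertible and has the off-diagonal pattern of the graph. Let $v_t$ and $w_t$ be centered Gaussian with covariance $\Sigma_\pm/2$. The matrix $\Sigma_\pm$ has unit diagonal, entries $\pm0.9$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Then

$$y_t=\varepsilon B_0u_{t-1}+e_t,\qquad e_t=w_{t-1}+v_t.$$

The cost is $c(z)=(u^i-y^j)^2+\eta|z|^2$.

If the sign is known, station $i$ can apply $u^i_t=\pm0.9y^i_t$ while the others apply zero. The average cost tends to $0.19$ as $\varepsilon,\eta\to0$. Fix $\eta,\varepsilon>0$ so that this cost is below $1/2$ and $\varepsilon^2|B_0u|^2\le\eta|u|^2$ for all $u$.

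Now run any one law on both systems. Use the same seed, and obtain the second noise sequence from the first by changing the sign of the $j$-th coordinates. The stations in $U$ see identical data, so $u^i_t$ is the same in the two runs. In each run,

$$(u^i_t-y^j_t)^2\ge\tfrac12(u^i_t-e^j_t)^2-\eta|u_{t-1}|^2.$$

Adding the two runs gives $S_N^++S_N^-\ge\sum_{t=1}^{N-1}(e^j_t)^2=N+o(N)$ a.s. Both systems have $J^*<1/2$ by Theorem 1, so the law misses the ideal objective on at least one. The argument is unchanged if the Euclidean norm is used in $c$, which makes the cost quadratic. ∎

In the example, the consequences of station $i$'s actions can never be reported back to it. Under (A3) they can, and this suggests the following procedure. A *bet* is a pair $(\kappa,q)$, consisting of a decentralized controller and a promised average cost.

**The BOB principle for a team**

1. All stations hold the same list of bets, ordered by increasing promise.
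2. Each station runs its part of the first bet that it does not know to be falsified.
3. A station that falsifies a bet announces this through the plant.

### 3.1. Mathematical formalization

A *controller of period $D$* computes $u^i_t$ from $t\bmod D$ and the outputs that station $i$ has seen since the last multiple of $D$. Let $\mathcal K$ be the family of such controllers, for all $D$, in which each input is a rational linear map plus a nonlinear term. In each dimension, the nonlinear terms range over a fixed countable set of compactly supported Lipschitz functions that is uniformly dense among compactly supported continuous functions. Thus $\mathcal K$ is countable and does not depend on the system.

Enumerate the bets with $\kappa\in\mathcal K$ and $q>0$ rational. Put $T_k=2^{k^6}$, and call $[T_k,T_{k+1})$ *epoch $k$*. For each $k$ from some $k_0$ on, sort the first $k$ bets by increasing promise and attach them to *rungs* $(k,1),\dots,(k,k)$. Order all rungs lexicographically.

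Each station occupies one rung and moves only upward. It must leave the rungs of epoch $k$ by time $T_{k+1}$. Let $q_t$ be the promise of the *top rung*, the highest one occupied at time $t$. The two conditions of Bittanti and Campi take the following form.

**Condition i)** $\limsup S_N/N\le\limsup q_t$ a.s.

**Condition ii)** For every rational $q>J^*$ there is a bet $(\kappa,q)$ such that, a.s. for all large $k$, no station goes above its rung of epoch $k$ before time $T_{k+1}$.

**Theorem 2.** *A decentralized law satisfying conditions i) and ii) meets the ideal objective.*

*Proof.* Fix a rational $q>J^*$. By condition ii), during every late epoch $k$ the top rung lies between $(k,1)$ and the rung of $(\kappa,q)$. Hence $\limsup q_t\le q$. Let $q\downarrow J^*$, and apply condition i) and Theorem 1. ∎

### 3.2. Discussion

Condition i) requires the team to detect a broken promise. The messages needed for this pass through an unknown plant, which the controller under test may be destabilizing. They must therefore be either correct or visibly corrupted, whatever that controller does.

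Condition ii) requires a nearly optimal controller that tolerates interruptions and small design errors. A general signalling strategy need not tolerate either.

Section 4 meets both requirements. The construction uses rare but very large inputs and an exhaustive search. It settles what is attainable and is not offered as a practical design.

## 4. Application of the principle to strongly connected systems

### 4.1. Signalling through an unknown plant

Number the scalar input channels $a=1,\dots,m$. A station *fires* with level $\Lambda$ and factor $F$ when, for one step, it applies $\Lambda F^a$ on each of its channels $a$. The separated amplitudes prevent cancellation.

By the Cayley–Hamilton theorem, for $t\ge n$,

$$y_t+\sum_{j=1}^n\alpha_jy_{t-j}=\sum_{j=1}^nE_ju_{t-j}+O\Big(\max_{0\le j\le n}|\omega_{t-j}|\Big). \tag{3}$$

Let $E_j^{ia}$ be the block of $E_j$ from channel $a$ to station $i$. The transfer function from $a$ to $i$ is nonzero exactly when some $E_j^{ia}$ is nonzero.

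**Lemma 1.** *Put $d=Mmn$, and let $F$ exceed a constant depending only on the system. Let $s\ge n$, and suppose that on $[s-n,s+d]$:*

- *$|\omega_t|\le\Lambda$;*
- *some station fires with level $\Lambda$ and factor $F$ at time $s$;*
- *each station does so at most once and not before $s$, and otherwise has $|u^i_t|\le\Lambda$;*
- *a station that has not fired by a time $t\ge s$ has $|y^i_\tau|\le\Lambda$ for $s-n\le\tau\le t$.*

*Then all stations have fired by time $s+d$.*

*Proof.* By (A3), it suffices to show the following. If $l\to i$ and $l$ fires at $s_1\le s+d-mn$, then $i$ has fired by $s_1+mn$. Suppose not. Then (3) gives

$$\Big|\sum_{a,j}E^{ia}_j(u_{t-j})_a\Big|\le\beta\Lambda,\qquad s<t\le s_1+mn.$$

Choose a channel $a_1$ of station $l$ and an index $j$ with $E_j^{ia_1}\ne0$. At time $s_1+j$ its pulse contributes at least $\Lambda F^{a_1}/\beta$. Pulses on lower channels and all non-pulse inputs contribute at most $\beta\Lambda F^{a_1-1}$.

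For large $F$, a channel $a_2>a_1$ with nonzero transfer function to $i$ must therefore have fired in $[s,s_1+n]$. Repeating the argument yields $a_1<\dots<a_{m+1}$, which is impossible. ∎

### 4.2. The control law

Set

$$\ell_k=2^{k^6-k},\qquad F_k=2^{k^2},\qquad \Lambda_{k,h}=2^{(k^6-k^5)/p}F_k^{(m+1)h}.$$

A station on rung $(k,h)$ fires with level $\Lambda_{k,h}$ and factor $F_k$. Its *ceiling* is $\Lambda_{k,h+1}$. It divides the time axis, starting from zero, into *rounds* of length $\ell_k$. There are $2^{O(k^5)}$ such rounds before $T_{k+1}$.

**Audits.** The last $2^k$ steps of each round are reserved for an audit. Station 1 draws $\lceil k^{2p+8}\rceil$ independent uniform times $\tau$ from the earlier part of the round, and broadcasts them. Each station in turn then broadcasts its values $z^i_\tau$, rounded to multiples of $1/k$. It sends an overflow symbol instead when $|z^i_\tau|>k$. Fixed-length codes are used, so the number of bits is polynomial in $k$.

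Define $c_k(z)=0$ if $|z|>k$. Otherwise let $c_k(z)$ be the maximum of $c$ within distance $1/k$ of the rounded vector. The messages determine $c_k(z_\tau)$, and

$$0\le c_k\le\beta k^p,\qquad c(z)\le c_k(z)+2b\sum_i|z^i|^p\,1\{|z^i|>k\}. \tag{4}$$

**Broadcasting a bit.** Each bit has two prescribed *windows* of $2k$ steps. Every window is preceded by $k^8$ steps of ordinary control.

The sender is *lit* from the start of the first window if the bit is 0, and from the start of the second if it is 1. In either window, a station also becomes lit on seeing $|y^i_t|>\Lambda_{k,h}$, and stays lit until that window ends. Inputs in a window are zero, with one exception: a station fires at the first step of the second half at which it is lit.

A station that is lit in exactly one of the two windows reads the corresponding bit. Otherwise it declares the audit *failed*, and sends zeros for its remaining bits. It does the same on reading an invalid codeword. It also declares the audit failed if the sample mean of $c_k(z_\tau)$ exceeds the promise of its rung.

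Choose $k_0\ge2$ so that, for $k\ge k_0$, the audit fits into $2^k$ steps and $\Lambda_{k,k+1}\le\Lambda_{k+1,1}$. This choice does not depend on the system.

**Adaptive control method**

All stations start on rung $(k_0,1)$. At time $t$, station $i$, on rung $(k,h)$ with bet $(\kappa,q)$, proceeds as follows.

1. It computes a tentative input. This is zero during the $k$ steps following a move. Otherwise it is given by the broadcasting rule inside a window, and by $\kappa$ outside the windows.
2. It checks whether any of the following holds:
   - **(a)** its output or its tentative input exceeds its ceiling;
   - **(b)** the sum of $|z^i_\tau|^p1\{|z^i_\tau|>k\}$, over the earlier steps of this round spent on this rung, exceeds $\ell_k/\log k$;
   - **(c)** a round has just ended, the station spent that round and the preceding one on this rung, and it declared the audit failed;
   - **(d)** $t=T_{k+1}$.
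3. If none holds, it applies the tentative input. Otherwise it moves to the lowest higher rung whose ceiling is at least $|y^i_t|$ and which, in case (d), belongs to a later epoch. It then fires with the parameters of its new rung.

By construction, all past and present signals of a station are bounded by its current ceiling.

### 4.3. Verifying the two conditions

Put $\Omega_k=T_{k+1}^{1/p'}$. By (A2) and the Borel–Cantelli lemma, a.s. for large $k$ we have $|\omega_t|\le\Omega_k$ for $0\le t\le T_{k+1}$. The levels lie far above the noise, yet their cost is small compared with a round:

$$e^{O(k)}\Omega_k=o(\Lambda_{k,1}),\qquad \Lambda_{k,k+1}^p=2^{-k^5+O(k^3)}\ell_k. \tag{5}$$

Regard the sample times as drawn for every $k$ and every round. They are independent of the trajectory preceding their audit. By (4) and Hoeffding's inequality, a sample mean of $c_k$ differs by more than $1/k$ from the mean over the sampled part of the round with probability at most $2e^{-k^6/\beta}$. Summing over rounds gives:

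**(H)** A.s., for large $k$, every such sampling error before $T_{k+1}$ is at most $1/k$.

Lemma 1 has two consequences for large $k$.

**(F1)** If the top rung takes a new value in epoch $k$'s list at time $s$ and keeps it through $s+d$, all stations are on it by $s+d$. Indeed, arriving stations fire once and then stay silent for $k>d$ steps. The other stations have ceilings no greater than the level of the new rung.

**(F2)** If all stations take part in an audit on the same rung, no station reads a wrong bit. Indeed, everybody becomes lit in the window chosen by the sender. A disturbance can only light the other window as well, and this makes the audit fail.

The next lemma provides the bet required by condition ii). It is proved in the appendices. Fix $r\in(p,p')$.

**Lemma 2.** *For every $q>J^*$ there are $\kappa\in\mathcal K$, constants $\beta$, $\lambda<1$ and $q'<q$, and an integer $D_0$ exceeding both $n$ and the period of $\kappa$, with the following properties. Put $Z_s=\max_{s-D_0\le\tau<s}|z_\tau|$. A.s., for large $k$, whatever inputs are applied at other times:*

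*(I) If $s$ is large, $t<T_{k+1}$, and all stations apply $\kappa$ on $[s,t]$, then*

$$|z_t|\le\beta(\Omega_k+\lambda^{t-s}Z_s).$$

*(II) Call $t<T_{k+1}$ regular if all stations apply $\kappa$ on $[t-k^7,t]$ and $|z_\tau|\le\Lambda_{k,k+1}$ for all $\tau\le t$. Summing over the regular times of any round,*

$$\sum|z_t|^r\le\beta\ell_k,\qquad \sum c_k(z_t)\le q'\ell_k.$$

**Lemma 3.** *The adaptive control method satisfies condition ii).*

*Proof.* Take $\kappa$ from Lemma 2. For large $k$, let $(k,h)$ be the rung of $(\kappa,q)$, and put $\Lambda=\Lambda_{k,h}$.

*This rung cannot be skipped.* Once the top rung is high enough, (3) and (5) bound the next output by a constant times its ceiling. That is below the next ceiling. The top rung therefore advances one rung at a time, except that rule (d) may take it to the first rung of the next epoch.

It remains to treat the case in which $(k,h)$ is reached, at a time $s<T_{k+1}$. These times $s$ tend to infinity with $k$. Consider the modified run in which no station may go above $(k,h)$ before $T_{k+1}$. We show that rules (a)–(c) never call for such a move, so that the modified run is the actual one.

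*Rule (a).* Put $\Pi_k=\Lambda F_k^m$. We have $Z_s\le\Lambda$. From time $s$ on, each input is either bounded by $\Pi_k$ or produced by $\kappa$, which has linear growth. Hence (3) gives

$$Z_{t+1}+\Pi_k\le\beta(Z_t+\Pi_k).$$

By (F1), all stations apply $\kappa$ outside $[s,s+2k]$ and the windows. Each of these interruptions multiplies $Z_t+\Pi_k$ by at most $e^{O(k)}$. Between interruptions, (I) limits the growth to a constant factor.

By (I) again, an uninterrupted stretch of at least $k^7$ steps that starts below the ceiling ends with $Z_t\le\beta\Omega_k$. Only the first stretch between interruptions can be shorter than $k^7$. By induction over the interruptions,

$$|z_t|\le e^{O(k)}\Lambda F_k^m<\Lambda_{k,h+1},\qquad s\le t<T_{k+1}.$$

Thus (a) never applies on this rung, and no station jumps over it from below.

*Rule (b).* After time $s$, each round has at most $2^{k+1}$ times that are not regular. By (II) and (5), the sum in (b) is at most

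$$\beta k^{p-r}\ell_k+2^{k+1}\Lambda_{k,k+1}^p<\ell_k/\log k.$$

*Rule (c).* An audit matters only if its round starts at least $\ell_k$ steps after $s$. All stations then take part, and each window starts with $Z_t\le\beta\Omega_k$. In the window not chosen by the sender, (3) and (5) keep all outputs below $e^{O(k)}\Omega_k<\Lambda$, so nobody becomes lit. Together with (F2), this shows that all bits are read correctly. By (II), (4) and (H), the sample mean is at most $q'+o(1)<q$. ∎

**Lemma 4.** *The adaptive control method satisfies condition i).*

*Proof.* By Lemma 3, for large $k$ all stations spend epoch $k$ on the rungs of that epoch. They make at most $Mk$ moves during it.

Call a round *clean* if nobody moves during it, during the preceding round, or at the first step after it. Only $O(k)$ rounds of epoch $k$ are not clean.

In a clean round, all stations are on the same rung by (F1), and none declares the audit failed. By (F2), all messages were read correctly. The true sample mean of $c_k$ is therefore at most the current promise $q_t$. By (H), (4), (5) and rule (b), the cost of the round is at most

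$$(q_t+1/k)\ell_k+\beta k^p2^k+2bM\Big(\frac{\ell_k}{\log k}+\Lambda_{k,k+1}^p\Big)=(q_t+o(1))\ell_k.$$

In any round, each station visits at most $k$ rungs. By (4), (5) and rule (b), the round costs $O(k^{p+1}\ell_k)$. The rounds that are not clean, together with one unfinished round, thus cost $O(k^{p+2}\ell_k)=o(T_k)$.

Consequently, for $T_k\le N\le T_{k+1}$,

$$S_N-S_{T_k}\le\sum_{T_k\le t<N}(q_t+o(1))+o(T_k).$$

Since $\sum_{j\le k}T_j\le2T_k$, summing over epochs proves the claim. ∎

Theorem 2, Lemmas 3 and 4, and Example 1 give the main result.

**Theorem 3.** *Fix the number of stations, their input and output dimensions, and a continuous cost $c\ge0$ satisfying (2). For every system (1) of any order satisfying (A1)–(A3), and every initial state, the adaptive control method achieves*

$$\lim_{N\to\infty}\frac1N\sum_{t<N}c(u_t,y_t)=J^*\qquad\text{a.s.}$$

*Every decentralized law, including those designed with full knowledge of the system and the noise distributions, has $\liminf S_N/N\ge J^*$ a.s.*

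*Conversely, for every influence graph that is not strongly connected, there are a quadratic cost and two Gaussian systems with that graph, with scalar stations and satisfying (A1)–(A2), such that no decentralized law meets the ideal objective on both.*

## Appendix A

We construct a nearly optimal periodic controller for a known system.

**Step 1: a controller that resets the state.** First ignore the noise. After $n$ steps with zero inputs, (3) lets each station predict its free response from its own outputs. Suppose that a neighbor then applies a number on a channel with nonzero transfer function to that station, followed by $n$ steps with zero inputs. The station recovers the number as a linear function of its outputs.

By (A3), a fixed schedule of such transmissions relays the first $n$ outputs of every station to all the others. By observability, everybody then knows $x_0$. Everybody also knows all inputs applied so far, since these are fixed linear functions of $x_0$.

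Let $\mathcal X$ be the controllable subspace, and let $\Theta$ be a projection with kernel $\mathcal X$. In $n$ further steps, the stations can jointly steer the state to

$$x_g=\Phi x_0,\qquad \Phi=\Theta A^g,$$

where $g$ is the total duration. The matrix $\Phi$ vanishes on $\mathcal X$, and it is stable by (A1).

Repeat this procedure in *cycles* of length $g$, and call the resulting linear decentralized controller $K$. With the noise restored, $K$ has bounded expected cost per step, so $J^*<\infty$.

The closed loop has a two-sided trajectory $(x^0_t,z^0_t)$ whose distribution is invariant under shifts by $g$. This trajectory is linear in the noise, with exponentially decaying coefficients. The distribution $\pi$ of $x^0_0$ has a density.

Suppose that signals $\nu_t$ are added to the inputs of $K$. Their effect on the state lies in $\mathcal X$, so the next full cycle removes it. Starting from $x^0_0$, we therefore have

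$$|z_t-z^0_t|\le\beta\max_\tau|\nu_\tau|, \tag{6}$$

where $\tau\le t$ ranges over the current and the preceding cycle.

**Step 2: a good strategy from the distribution $\pi$.** Fix $\varepsilon\in(0,1/4)$. By the definition of $J^*$, for each $L$ there are an initial state and a deterministic decentralized law for which

$$Y_L=\min(S_L/L,\,J^*+1)-J^*$$

has mean at most $1/L$. By Theorem 1, $EY_L^-\to0$. Hence $EY_L^+\to0$, and

$$\eta_L:=P\big(S_L>(J^*+\varepsilon)L\big)\to0.$$

Observability gives $|x_t|\le\beta\max_{0\le j<n}(|z_{t+j}|+|\omega_{t+j}|)$. Put $\xi_t=Ax_t+Bu_t$. By (2), $\sum_{t<\varepsilon L}|\xi_t|^p\le\beta L$ with probability tending to one. For large $L$ there is therefore a deterministic $s<\varepsilon L$ with $P(|\xi_s|\le\varrho)\ge1/3$, where $\varrho$ does not depend on $L$.

We can then fix a value of $(\omega_0,\dots,\omega_{s-1},v_s)$ for which $|\xi_s|\le\varrho$ and the conditional probability of $S_L>(J^*+\varepsilon)L$ is at most $3\eta_L$. Substitute the resulting observations into the law, as constants. What remains is a decentralized strategy $\gamma_L$ of horizon $L-s-1$, started from the state $\xi_s+w_s$.

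Let $\psi_L(x)$ be the probability that $\gamma_L$, started from $x$, costs more than $(J^*+\varepsilon)L$. Then $E\psi_L(\xi_s+w_s)\to0$. The shifts $\xi_s$ are bounded and the density of $w_s$ is positive almost everywhere. Hence $\psi_L\to0$ in Lebesgue measure on bounded sets. Since $\pi$ has a density,

$$\int\psi_L\,d\pi\to0. \tag{7}$$

**Step 3: limiting the cost of failure.** Start from $x^0_0$, and write the input of $\gamma_L$ as the input of $K$ plus $\nu_t$. Each $\nu^i_t$ is a function of the outputs of station $i$.

When $\gamma_L$ costs at most $(J^*+\varepsilon)L$, (2) gives $\sum_t|\nu^i_t|^p\le\beta_1L$, with $\beta_1$ independent of $L$. Let each station set $\nu^i$ to zero from the first step at which this budget would be exceeded. By (7), with probability tending to one the modification changes nothing and the cost is at most $(J^*+\varepsilon)L$.

In every case, (6) bounds the cost divided by $L$ by

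$$\beta\Big(1+\frac1L\sum_{t<L}|z^0_t|^p\Big).$$

These variables are uniformly integrable. The expected cost is therefore at most $(J^*+\varepsilon)L+o(L)$.

The interval $[(1-2\varepsilon)L,\,L-s-1]$ contains at least $\varepsilon L/(2g)$ multiples of $g$. For one of them, $L'$, the budget implies $E\sum_{L'-g\le t<L'}|\nu_t|^p=O(1)$. Set $\nu=0$ from $L'$ on, and run one more cycle. By (6), that cycle has expected cost $O(1)$, and it ends in the state $x^0_D$, where $D=L'+g$.

Given $q>J^*$, take $\varepsilon$ small and then $L$ large. The expected cost per step over these $D$ steps is below $q$, and $\nu$ is bounded.

**Step 4: smoothing.** This step uses a change of variables in the spirit of Witsenhausen (1988); see also Saldi et al. (2017).

Stack the $D$ outputs. Then $y=y^0+G\nu(y)$, where $G$ is linear and strictly causal. The vector $y^0$ has a density $\varphi$, because $v_t$ does. The triangular map $y\mapsto y-G\nu(y)$ is a bijection that preserves Lebesgue measure. Thus $y$ has density $\varphi(y-G\nu(y))$.

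Approximate each $\nu^i_t$ almost everywhere by uniformly bounded, compactly supported Lipschitz functions of the same local outputs. Keep $\nu=0$ in the last cycle. The corresponding densities converge in $L^1$. For continuous $\varphi$ this is Scheffé's lemma. The general case follows by approximating $\varphi$ in $L^1$, since all the maps preserve measure.

The input and output vectors therefore converge in distribution. By (6) the costs are uniformly integrable, so their expectations converge.

We have obtained a Lipschitz controller $\kappa^\circ=K+\nu$ of period $D$, with $\nu=0$ in the last cycle. Started from $x^0_0$, it has expected cost per step $q_0<q$.

## Appendix B

*Proof of Lemma 2.* Let $\bar z_t$ be the trajectory of $\kappa^\circ$ whose state equals $x^0_t$ at multiples of $D$. Put $D_0=3D+n$ and

$$\zeta_t=1+\sup_{j\ge0}\lambda^j|\omega_{t-j}|.$$

Here $\lambda<1$ exceeds the decay rate of the coefficients of $(x^0,z^0)$ and satisfies $\lambda^{3D}\ge3/4$. Then $|\bar z_t|\le\beta\zeta_t$, and $\zeta_\tau\le\frac43\zeta_t$ for $t-3D\le\tau\le t$.

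For small $\delta>0$, choose $\kappa\in\mathcal K$ of period $D$ such that $|\kappa(Y)-\kappa^\circ(Y)|\le\delta(1+|Y|)$ for every phase and every argument $Y$. The constants $\beta$ below do not depend on $\delta$.

**Stability.** Suppose that all stations apply $\kappa$ on $[s,t]$, with $t\ge s+2D$. View this as $\kappa^\circ$ with input errors $\Delta_\tau$, and let $t_0$ be the last multiple of $D$ not exceeding $t$. In the cycle preceding $t_0$ we have $\kappa^\circ=K$. Since inputs act only on $\mathcal X$,

$$x_{t_0}-x^0_{t_0}=\Theta A^{t_0}(x_0-x^0_0)+O\Big(\max_{t_0-g\le\tau<t_0}|\Delta_\tau|\Big).$$

The first term is smaller than $\delta$ when $s$ is large. As $\kappa^\circ$ is Lipschitz, propagating the error over at most $D$ steps gives

$$|z_t-\bar z_t|\le\beta\delta\Big(1+\max_{t-3D\le\tau\le t}|z_\tau|\Big). \tag{8}$$

For small $\delta$, it follows that

$$|z_t|\le\beta\zeta_t+\tfrac12\max_{t-3D\le\tau<t}|z_\tau|.$$

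During the first $2D$ steps, (3) and the linear growth of $\kappa$ give $|z_t|\le\beta(\zeta_t+Z_s)$. Since $\frac12\cdot\frac43<1$, induction yields

$$|z_t|\le\beta(\zeta_t+\lambda^{t-s}Z_s),\qquad t\ge s. \tag{9}$$

A.s., for large $k$, we have $\zeta_t\le2\Omega_k$ for $0\le t<T_{k+1}$. This proves (I).

**Cost.** Let $t$ be regular, and apply (9) with $s=t-\lfloor k^7/2\rfloor$. The transient is negligible because $\Lambda_{k,k+1}=2^{O(k^6)}$. With (8), we obtain

$$|z_t|\le\beta\zeta_t,\qquad |z_t-\bar z_t|\le\beta\delta\zeta_t. \tag{10}$$

Define $\tilde z_t$ like $\bar z_t$, but in computing $x^0_{t_0}$ replace the noise before $t_0-R$ by zero. For $R$ large, $|\tilde z_t-\bar z_t|\le\delta\zeta_t$.

Given $\varepsilon>0$, we claim that for small $\delta$ and large $k$,

$$c_k(z_t)\le c(\tilde z_t)+\varepsilon\zeta_t^r,\qquad c(\tilde z_t)\le c(\bar z_t)+\varepsilon\zeta_t^r. \tag{11}$$

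The first inequality is for regular $t$, and the second for all $t$. When $\zeta_t$ exceeds a large constant, both follow from (2) and $r>p$. Otherwise they follow from the uniform continuity of $c$ on compact sets. In particular, the mean of $c(\tilde z_t)$ over a period is at most $q_0+\varepsilon E\zeta_0^r$.

Each of the sequences $c(\tilde z_t)$ and $|\omega_t|^r$ splits into finitely many i.i.d. subsequences, with a finite moment of order $\alpha=\min(2,p'/r)>1$. For independent centered variables and $1\le\alpha\le2$, the inequality of von Bahr and Esseen (1965) states that

$$E\Big|\sum X_j\Big|^\alpha\le2\sum E|X_j|^\alpha.$$

Hence the average of either sequence over a round exceeds its mean by $\varepsilon$ with probability $O(\ell_k^{1-\alpha})$. There are $2^{O(k^5)}$ rounds before $T_{k+1}$. By the Borel–Cantelli lemma, a.s. for large $k$ this happens in none of them.

For a round $I$ starting at $t_1$, we then have

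$$\sum_{t\in I}\zeta_t^r\le\beta\Big(\ell_k+\sum_{t\in I}|\omega_t|^r+\zeta_{t_1}^r\Big)\le\beta\ell_k,$$

because $\Omega_k^r=o(\ell_k)$. With (10), this gives the first bound in (II). With (11), it bounds the sum of $c_k(z_t)$ over regular times by $(q_0+\beta\varepsilon)\ell_k$, where $\beta$ does not depend on $\varepsilon$. Choosing $\varepsilon$ so that $q'=q_0+\beta\varepsilon<q$ completes the proof. ∎
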